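# A rearrangement proof of the convergence rates for copula Gaussian functional graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the consistency and convergence rates of the ranked-score estimator of Solea and Li (2022). The effect of ranking estimated Karhunen-Loeve scores is controlled by one deterministic inequality, a consequence of the rearrangement inequality. This yields a finite-sample bound for every copula Gaussian model with finite fourth moments and separated eigenvalues. We show by counterexamples that the original theorems, read literally, need two repairs: a limit on the concentration of the scores, and a corrected tail index set. With these repairs their conclusions follow from our bound, with faster rates and without the higher moment assumptions.

**Keywords:** Concentration function; Correlation operator; Karhunen-Loeve expansion; Rank transformation; Rearrangement inequality.

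## 1 Introduction

The functional copula Gaussian graphical model was proposed by Solea and Li (2022), henceforth SL. It combines the functional graphical model of Qiao, Guo, and James (2019) with the copula models of Liu, Lafferty, and Wasserman (2009) and Xue and Zou (2012). The main result of SL is the convergence rate of a rank-based estimator of the correlation operator (their Theorem 4). Its companions concern consistency (Theorem 3) and exponential tails (Theorem 5).

The difficulty is that the scores being ranked are estimated, and ranking is discontinuous. A similar problem arises for regression residuals; see Zhao, Gijbels, and Van Keilegom (2020) and Omelka, Hudecová, and Neumeyer (2019). The latter also find that irregular marginal densities can cause trouble.

In this paper we avoid following individual ranks. Apply the true distribution function to the estimated scores. The resulting vector is close in mean square to a uniform sample. Sorting is a contraction, so its sorted entries are close to the grid $1/n,\dots,1$, which says that the vector is close to its own ranks. The argument is deterministic, so the dependence among the estimated scores plays no role. It needs no empirical process theory, exponential inequality, or bound on the largest observation.

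The ingredients are classical. Sorting was used as a contraction by Chernozhukov, Fernández-Val, and Galichon (2009), and was combined with the triangle inequality for rank aggregation by Coppersmith, Fleischer, and Rudra (2006). The distance to the grid is essentially the transport distance studied by Bobkov and Ledoux (2019). Closest in method is Zhao (2026), who treats the error of a whole column of normal scores as a matching error, for exactly observed data. Our contribution is to apply this view to estimated scores.

Theorems 3 and 4 of SL are false as literally stated. We therefore prove a bound that requires nothing beyond their hypotheses, deduce their conclusions after two repairs, and show that neither repair can be omitted. We quote the manuscript version of SL. Its supplement, which contains the only earlier proof we know of and may impose further conditions, was not available to us. No result of SL is used in our proofs.

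Sections 2 and 3 describe the model and the estimator. Section 4 states the results and counterexamples, and Section 5 concludes. Complete proofs are in the appended Supplementary Material.

## 2 Copula Gaussian random functions

Let $p$ be fixed, and let $X=(X^1,\dots,X^p)$ be a random element of a direct sum of separable Hilbert spaces $\mathcal H_i$. Let $X^i$ have mean $\mu^i$, covariance operator $\Sigma_i$, and Karhunen-Loeve expansion
$$X^i-\mu^i=\sum_{r\ge1}(\lambda^i_r)^{1/2}\xi^i_r\phi^i_r,\qquad \lambda_1^i\ge\lambda_2^i\ge\dots>0 .$$
Each score $\xi_r^i$ has mean 0 and variance 1. Write $F^i_r$ for its distribution function, $\rho^i_r=F^i_r(\xi^i_r)$, and $\eta^i_r=\Phi^{-1}(\rho^i_r)$. The following is the model of SL, with the weakest moment condition in their Theorems 3–5.

**Assumption 1.** *The $F_r^i$ are continuous. The $\eta^i_r$ are jointly Gaussian and, for each fixed $i$, independent. Moreover, $\kappa^2=\max_i E\|X^i-\mu^i\|^4<\infty$.*

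By the classical formula for Spearman's correlation of a Gaussian pair (Kruskal, 1958),
$$c^{ij}_{rt}:=\operatorname{corr}(\eta^i_r,\eta^j_t)=2\sin\{(\pi/6)\operatorname{corr}(\rho^i_r,\rho^j_t)\}. \tag{2.1}$$
With $(f\otimes g)x=\langle g,x\rangle f$, the correlation operator and its truncation are
$$R_{ij}=\sum_{r,t\ge1}c^{ij}_{rt}\,\phi^i_r\otimes\phi^j_t\quad(i\ne j),\qquad R^{(m)}_{ij}=\sum_{r,t\le m}c^{ij}_{rt}\,\phi^i_r\otimes\phi^j_t ,$$
and $R_{ii}=I$. The matrix $(c^{ij}_{rt})_{r,t}$ consists of inner products between two orthonormal systems in $L_2(P)$. Hence it and its truncations have operator norm at most 1.

## 3 Estimation

Let $X_1,\dots,X_n$ be independent copies of $X$, and let $E_n$ denote the sample average. Put $\hat\mu^i=E_nX^i$ and
$$\hat\Sigma_i=E_n[(X^i-\hat\mu^i)\otimes(X^i-\hat\mu^i)].$$
Let $\hat\lambda^i_r$ be the decreasing eigenvalues of $\hat\Sigma_i$, with orthonormal eigenfunctions $\hat\phi^i_r$.

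Call $z\in[0,1]^n$ a *rank vector* of $b\in\mathbb R^n$ if
$$\#\{v:b_v<b_u\}\le nz_u\le\#\{v:b_v\le b_u\},\qquad u=1,\dots,n .$$
Let $\hat\rho^i_r$ be a rank vector of $(\langle X^i_u,\hat\phi^i_r\rangle)_{u\le n}$, and define
$$\hat c^{ij}_{rt}=2\sin\{(\pi/6)\operatorname{corr}_n(\hat\rho^i_r,\hat\rho^j_t)\},\qquad \hat R_{ij}=\sum_{r,t\le m}\hat c^{ij}_{rt}\,\hat\phi^i_r\otimes\hat\phi^j_t .$$
Here $\operatorname{corr}_n$ is the sample correlation, set to 0 when undefined. Taking each $z_u$ at its upper limit gives the estimator (4.4) of SL.

If $z$ is a rank vector of $b$, then $1-z$ is one of $-b$. Replacing $(\hat\phi^i_r,\hat\rho^i_r)$ by $(-\hat\phi^i_r,1-\hat\rho^i_r)$ does not change $\hat R_{ij}$. We may therefore assume $\langle\hat\phi^i_r,\phi^i_r\rangle\ge0$.

## 4 Consistency and convergence rate

We write $a_n\prec b_n$ for $a_n/b_n\to0$, and $K$ for absolute constants. Define the eigenvalue gap and the Lévy concentration function of the retained scores by
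$$\omega_m=\min_{i\le p,\ r\le m}(\lambda^i_r-\lambda^i_{r+1}),\qquad Q_m(h)=\max_{i\le p,\ r\le m}\ \sup_x\{F^i_r(x+h)-F^i_r(x)\}.$$

**Theorem 1.** *Suppose Assumption 1 holds and $\omega_m>0$. Let $h=\kappa/(\omega_m\sqrt n)$ and $q=Q_m(h)$. Then, for all $i,j$,*
$$\big(E\|\hat R_{ij}-R^{(m)}_{ij}\|^2_{\rm HS}\big)^{1/2}\le Kmq .$$

Now let $m=m_n\to\infty$ with $\omega_{m_n}>0$, as the hypotheses of SL require, and write $q_n$ for $q$. Separating the truncation bias, as SL do, gives for $i\neq j$
$$\|\hat R_{ij}-R_{ij}\|_{\rm OP}=B^{ij}_n+O_P(m_nq_n),\qquad B^{ij}_n=\|R_{ij}-R^{(m_n)}_{ij}\|_{\rm OP}. \tag{4.1}$$
To express this rate through $m_n$ and $\omega_{m_n}$ alone, we must limit how concentrated the scores can be.

**Assumption 2.** *For some $L<\infty$, each $\xi^i_r$ has a density bounded by $Lr(\lambda^i_r)^{-1/2}$.*

This covers uniformly bounded densities, and also allows the bounds to diverge with $r$.

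**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $i\ne j$.*

1. *If $\sum_{r,t}(c^{ij}_{rt})^2<\infty$ and $m_n^2\prec\omega_{m_n}^{3/2}n^{1/2}$, then $\|\hat R_{ij}-R_{ij}\|_{\rm OP}\xrightarrow{P}0$.*
2. *If, for some $\beta>0$,*
$$\Big[\sum_{\max(r,t)>m_n}(c^{ij}_{rt})^2\Big]^{1/2}=O(m_n^{-\beta}), \tag{4.2}$$
*then*
$$\|\hat R_{ij}-R_{ij}\|_{\rm OP}=O_P\big(m_n^2\omega_{m_n}^{-3/2}n^{-1/2}+m_n^{-\beta}\big). \tag{4.3}$$
3. *If the densities are uniformly bounded, the first term in (4.3) improves to $m_n\omega_{m_n}^{-1}n^{-1/2}$.*

Part 1 gives the conclusion of Theorem 3 of SL under weaker summability and growth conditions. Their Theorem 4 assumes moments of order $s>4$ and asserts, for $0<\alpha<1/s$ and
$$n^{2\alpha/3-1/3}\prec\omega_{m_n}\prec1,\qquad m_n^2\prec\omega_{m_n}^{3/2}n^{1/2-\alpha}, \tag{4.4}$$
the rate
$$m_n^2n^{-1/2}+m_n^2\omega_{m_n}^{-3/2}n^{-1/2+\alpha}+m_n^{-\beta}. \tag{4.5}$$
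Their Theorem 5 replaces $n^\alpha$ by $(\log n)^\alpha$, $\alpha>1$, under exponential moments. (Its display omits the factor $n^{-1/2}$ in the middle term; we use the stronger version that is evidently intended.) The rate (4.3) implies both, using only fourth moments.

We have made two repairs. First, SL sum over $\min(r,t)>m_n$ in (4.2). Second, their statements contain no counterpart of Assumption 2. The following examples show that neither repair can be dropped.

**Example 1.** Let $(X^1,X^2)$ be Gaussian with $\lambda_r^i=r^{-2}$, $c^{12}_{1t}=t^{-2}/2$, and $c^{12}_{rt}=0$ for $r\ge2$. This is a valid model because $\sum_t(c^{12}_{1t})^2<1$. Take $m_n=\lceil\log n\rceil$, so that $\omega_{m_n}\asymp m_n^{-3}$ and (4.4) holds. The correlations are absolutely summable, and the sum over $\min(r,t)>m_n$ is zero. Theorem 4 of SL with $\beta=2$ would thus give the rate $m_n^{-2}$. But in (4.1), $B_n^{12}\asymp m_n^{-3/2}$ and $m_nq_n=O(m_n^4n^{-1/2})$. The error is therefore of exact order $m_n^{-3/2}$. $\square$

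**Example 2.** Fix a small $\delta>0$, and put $\lambda_k^i=4^{-k}$, $n_k=2^{20k}$, and $\varepsilon_k=\delta/n_k$. Let $N_k$ be standard normal. Let $J_k=\pm(2^k/\delta)^{1/2}$ with probability $\delta2^{-k-1}$ each, and $J_k=0$ otherwise. Take all these variables independent, and let $X^1$ have mean zero and scores
$$\xi^1_1=N_1,\qquad \xi^1_k=(1-\varepsilon_k^2)^{1/2}J_k+\varepsilon_kN_k\quad(k\ge2).$$
Let $X^2$ be Gaussian, with $c^{12}_{11}=1/2$ and all other $c^{12}_{rt}=0$. Set $m_n=r$ for $n_r\le n<n_{r+1}$.

Every score has a smooth positive density, and both $\|X^i\|$ have finite moment generating functions. Condition (4.2) holds for every $\beta$. Since $\omega_{m_n}\asymp n^{-1/10}$, condition (4.4) holds for every $\alpha<1/4$. Thus all hypotheses of Theorems 3 and 4 of SL are met. Nevertheless, as proved in Section S3,
$$\limsup_{n\to\infty}P\big(\|\hat R_{12}-R_{12}\|_{\rm OP}\ge1/4\big)\ge1/2 . \tag{4.6}$$
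The estimator is inconsistent because, in most observations, $\xi_r^1$ is smaller than the error in estimating it. $\square$

Finally, consider the graph. Let $R=\{R_{ij}\}$ and $\hat R=\{\hat R_{ij}\}$, and let $\hat\Theta$ be the Moore-Penrose inverse of $\hat R$. Let $\hat P$ be the block-diagonal projection onto the retained $\hat\phi_r^i$.

**Corollary 1.** *Suppose Assumption 1 holds, $R\ge c_0I$ for some $c_0>0$, and $\gamma_n=m_nq_n+\max_{i\ne j}B_n^{ij}\to0$. Then, with $\Theta=R^{-1}$,*
$$\|\hat\Theta+I-\hat P-\Theta\|_{\rm OP}=O_P(\gamma_n).$$
*If $\gamma_n\prec\tau_n\prec1$, then $\{(i,j):i\ne j,\ \|\hat\Theta_{ij}\|_{\rm OP}>\tau_n\}$ equals the edge set $\{(i,j):i\ne j,\ \Theta_{ij}\ne0\}$ with probability tending to 1.*

The term $I-\hat P$ is needed because $\hat\Theta$ has finite rank. It does not affect the off-diagonal blocks, so this is the RS-T graph estimator of SL.

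## 5 Discussion

Measuring the error of the scores in mean square removes the tails of $\|X^i\|$ from the problem, which is why one bound covers three theorems. What matters instead is the concentration of the scores at the scale $h$. For fixed $m$, continuity gives $Q_m(h)\to0$ as $h\to0$. Hence, by (4.1), if the eigenvalues are distinct and the correlations square summable, a sufficiently slowly growing $m_n$ gives consistency even without Assumption 2. We do not claim that the factor $m$ in Theorem 1 is optimal.

## Supplementary Material

For $x\in\mathbb R^n$, let $\|x\|_n^2=n^{-1}\sum_ux_u^2$. Inside this norm, a random variable stands for the vector of its $n$ sample values.

### S1 Three lemmas

Let $x^*(y)=x_{(\lceil ny\rceil)}$, $0<y<1$, be the step function of the increasingly sorted entries of $x$. Put
$$W(x)^2=\int_0^1\{x^*(y)-y\}^2\,dy .$$
The $k$th of $n$ uniform order statistics has mean $k/(n+1)\in[(k-1)/n,k/n]$ and variance at most $1/(4n)$. So an i.i.d. uniform sample $\rho$ satisfies
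$$EW(\rho)^2\le 1/(4n)+1/n^2\le2/n. \tag{S.1}$$

**Lemma 1 (ranks).** *If $z$ is a rank vector of $b$ and $F$ is nondecreasing, then for every $\rho\in\mathbb R^n$,*
$$\|z-\rho\|_n\le3\|F(b)-\rho\|_n+2W(\rho).$$

*Proof.* Put $v=F(b)$. Consider a maximal group of equal entries of $b$, possibly a singleton, occupying the sorted positions $k+1,\dots,l$. Let $A=[k/n,l/n]$, with midpoint $a$. For each of the $n|A|$ indices $u$ in the group, $z_u\in A$ and $v^*=v_u$ inside $A$. By the Cauchy-Schwarz inequality,
$$(v_u-z_u)^2\le\Big(|v_u-a|+\frac{|A|}2\Big)^2\le4\Big\{(v_u-a)^2+\frac{|A|^2}{12}\Big\}=\frac4{|A|}\int_A\{v^*(y)-y\}^2dy .$$
Averaging over all $u$ gives $\|z-v\|_n\le2W(v)$.

The rearrangement inequality $\sum v_u\rho_u\le\sum v_{(u)}\rho_{(u)}$ says that $\|v^*-\rho^*\|_{L_2}\le\|v-\rho\|_n$. Hence $W(v)\le W(\rho)+\|v-\rho\|_n$. Now use $\|z-\rho\|_n\le\|z-v\|_n+\|v-\rho\|_n$. $\square$

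Next fix $i$ and drop it from the notation. Let $\Delta=\|\hat\Sigma-\Sigma\|_{\rm OP}$ and $Y=X-\mu$. Then
$$\hat\Sigma-\Sigma=\{E_n(Y\otimes Y)-\Sigma\}-E_nY\otimes E_nY.$$
By independence, the term in braces has mean squared Hilbert-Schmidt norm at most $\kappa^2/n$, and $E\|E_nY\|^4\le3\kappa^2/n^2$. Therefore
$$(E\Delta^2)^{1/2}\le3\kappa/\sqrt n . \tag{S.2}$$
The first bound in the next lemma is standard (Bosq, 2000, Chapter 4).

**Lemma 2 (scores).** *Let $r\le m$, $\omega=\omega_m$, $d=\hat\phi_r-\phi_r$, and $b_u=\xi_{ur}+\lambda_r^{-1/2}\langle X_u-\hat\mu,d\rangle$. Then $\hat\rho_r$ is a rank vector of $b$, and*
$$\|d\|\le3\Delta/\omega,\qquad\|b-\xi_r\|_n\le5\Delta/\omega .$$

*Proof.* The difference $b_u-\lambda_r^{-1/2}\langle X_u,\hat\phi_r\rangle$ does not depend on $u$, which proves the first claim. By Weyl's inequality $|\hat\lambda_r-\lambda_r|\le\Delta$, the vector
$$(\Sigma-\lambda_r)d=(\Sigma-\hat\Sigma)\hat\phi_r+(\hat\lambda_r-\lambda_r)\hat\phi_r \tag{S.3}$$
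has norm at most $2\Delta$. On $\phi_r^\perp$, the spectrum of $\Sigma$ is at distance at least $\omega$ from $\lambda_r$. So $a=\langle\hat\phi_r,\phi_r\rangle\in[0,1]$ satisfies $\omega^2(1-a^2)\le4\Delta^2$, and
$$\|d\|^2=2(1-a)\le2(1-a^2)\le8\Delta^2/\omega^2.$$
Write $\hat\Sigma=\lambda_r+(\Sigma-\lambda_r)+(\hat\Sigma-\Sigma)$. Since $\|d\|\le2$ and $\lambda_r\ge\omega$,
$$\|b-\xi_r\|_n^2=\frac{\langle d,\hat\Sigma d\rangle}{\lambda_r}\le\|d\|^2+\frac{4\Delta\|d\|}{\omega}\le\frac{20\Delta^2}{\omega^2}.\qquad\square$$

**Lemma 3 (correlations).** *For all $i,j$ and $r,t\le m$, there is a random variable $e$ with $Ee^2\le25/n$ such that, for all $x,y\in[0,1]^n$,*
$$\big|2\sin\{(\pi/6)\operatorname{corr}_n(x,y)\}-c^{ij}_{rt}\big|\le K\big(\|x-\rho^i_r\|_n+\|y-\rho^j_t\|_n+e\big).$$

*Proof.* A correlation is a function of the means of the five monomials $x,y,x^2,y^2,xy$. Let $e$ be the sum of the absolute sampling errors of these five means for $(\rho^i_r,\rho^j_t)$, so that $Ee^2\le25/n$. The five sample moments of $(x,y)$ are within
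$$D=2\|x-\rho^i_r\|_n+2\|y-\rho^j_t\|_n+e$$
of the population moments of $(\rho^i_r,\rho^j_t)$.

Both population variances are $1/12$. On the box of radius $1/100$ about the population moments, the variances exceed $1/24$, so the correlation is $K$-Lipschitz there. If $D>1/100$, the two correlations differ by at most $2\le200D$. The claim follows from (2.1), since the sine is Lipschitz. $\square$

### S2 Proofs of the results in Section 4

**Proof of Theorem 1.** Let $F=F^i_r$ with $r\le m$. Covering an interval by intervals of length $h$ gives
$$|F(x)-F(y)|\le q\,(1+|x-y|/h). \tag{S.4}$$
By Chebyshev's inequality, $3/4\le F(2)-F(-2)\le q(1+4/h)$. Also $\omega_m\le\lambda_1^i\le\kappa$. Hence
$$n^{-1/2}\le\min(h,1)\le7q. \tag{S.5}$$
Lemma 1, (S.4), and Lemma 2 give
$$\|\hat\rho^i_r-\rho^i_r\|_n\le3q\Big(1+\frac{5\Delta}{\omega_mh}\Big)+2W(\rho^i_r).$$
By (S.1), (S.2), and (S.5), the right side has second moment at most $Kq^2$. Lemma 3 and (S.5) then yield
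$$E(\hat c^{ij}_{rt}-c^{ij}_{rt})^2\le Kq^2,\qquad r,t\le m. \tag{S.6}$$

Let $\hat C$ and $C$ be the $m\times m$ matrices with these entries. Let $\hat V_i,V_i:\mathbb R^m\to\mathcal H_i$ be the isometries with columns $\hat\phi^i_r$ and $\phi^i_r$. Then
$$\hat R_{ij}-R^{(m)}_{ij}=\hat V_i(\hat C-C)\hat V_j^*+(\hat V_i-V_i)C\hat V_j^*+V_iC(\hat V_j-V_j)^* .$$
Since $\|C\|_{\rm OP}\le1$,
$$\|\hat R_{ij}-R^{(m)}_{ij}\|_{\rm HS}\le\|\hat C-C\|_{\rm HS}+\|\hat V_i-V_i\|_{\rm HS}+\|\hat V_j-V_j\|_{\rm HS}.$$
The first term has second moment at most $Km^2q^2$, by (S.6). By Lemma 2, (S.2), and (S.5), $E\|\hat\phi^i_r-\phi^i_r\|^2\le\min(81h^2,4)\le Kq^2$. So the other two terms have second moments at most $Kmq^2$. $\square$

**Proof of Theorem 2.** For $r\le m$ we have $\lambda^i_r\ge\omega_m$. Assumption 2 therefore gives $q\le Lm\omega_m^{-1/2}h$, that is,
$$mq\le L\kappa\,m^2\omega_m^{-3/2}n^{-1/2}.$$
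If all densities are bounded by $L$, then $mq\le L\kappa\,m\omega_m^{-1}n^{-1/2}$. The bias $B^{ij}_n$ is at most $\|R_{ij}-R_{ij}^{(m_n)}\|_{\rm HS}$, which is the left side of (4.2) and tends to 0 under square summability. All three parts now follow from (4.1). $\square$

**Proof of Corollary 1.** Put $\tilde R=\hat R+I-\hat P$. The diagonal blocks of $\tilde R-R$ are
$$\sum_{r,t\le m_n}(\hat c^{ii}_{rt}-c^{ii}_{rt})\,\hat\phi^i_r\otimes\hat\phi^i_t,$$
so (S.6) and (4.1) give $\|\tilde R-R\|_{\rm OP}=O_P(\gamma_n)$. With probability tending to 1 this norm is at most $c_0/2$, and then
$$\|\tilde R^{-1}-\Theta\|_{\rm OP}=\|\tilde R^{-1}(R-\tilde R)R^{-1}\|_{\rm OP}\le2c_0^{-2}\|\tilde R-R\|_{\rm OP}.$$
On that event $\tilde R^{-1}=\hat\Theta+I-\hat P$, because $\hat R=\hat P\hat R\hat P$. This proves the first claim. The second follows because each of the finitely many off-diagonal blocks has error $o_P(\tau_n)$, and $\tau_n\to0$. $\square$

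### S3 Proof of (4.6)

This section concerns only Example 2 and is not used above. Take $n=n_r$ and let $r\to\infty$, so that $m=r$, $\omega\asymp n^{-1/10}$, and $\Delta=O_P(n^{-1/2})$. Symbols without a superscript refer to $X^1$. Put
$$g_k=(n\lambda_k/\lambda_r)^{1/2}\langle\hat\phi_r,\phi_k\rangle,\qquad T_k=\sqrt n\operatorname{cov}_n(\xi_k,\xi_r).$$
Then $\hat\rho_r$ is a rank vector of $\sum_kg_k\xi_k$. We show that the term $k=1$ dominates this sum in most observations.

*The coefficients.* For $k\ne r$, take the inner product of (S.3) with $\phi_k$ and substitute $\hat\phi_r=\phi_r+d$ on the right. This gives
$$\big|(\lambda_r-\lambda_k)\langle\hat\phi_r,\phi_k\rangle-(\lambda_k\lambda_r/n)^{1/2}T_k\big|\le2\Delta\|d\|\le6\Delta^2/\omega .$$
Consequently,
$$\sup_{k\ne r}\Big|g_k-\frac{\lambda_k}{\lambda_r-\lambda_k}T_k\Big|\le6\sqrt n\,\Delta^2\omega^{-5/2}=O_P(n^{-1/4}). \tag{S.7}$$
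The ratios $\lambda_k/|\lambda_r-\lambda_k|$ are at most $4/3$, and the one with $k=1$ is at least 1.

Given the sample of $\xi_r$, the variable $T_1$ is centered normal with variance $\operatorname{var}_n(\xi_r)=\langle\phi_r,\hat\Sigma\phi_r\rangle/\lambda_r$. This is within $\Delta/\omega=o_P(1)$ of 1. Hence
$$\liminf_r P(|g_1|\ge1/2)\ge2\Phi(-1/2)>0.6 .$$

*The remaining terms.* We have $|g_r|\le\sqrt n$. By (S.7), with probability tending to 1,
$$\Big\|\sum_{k\ge2}g_k\varepsilon_kN_k\Big\|_n\le G:=\sqrt n\,\varepsilon_r\|N_r\|_n+\sum_{k\ne1,r}\varepsilon_k(2|T_k|+1)\|N_k\|_n .$$
Independence gives $ET_k^2\le1$ for $k\ne r$. By the Cauchy-Schwarz inequality, $EG\le\delta2^{-10r}+3\sum_{k\ge2}\varepsilon_k\le\delta$. The fraction of observations in which some $J_k$, $k\ge2$, is nonzero also has mean at most $\delta$. By Markov's inequality, this fraction and $G$ are both at most $\sqrt\delta$, except with probability at most $2\sqrt\delta$.

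*The ranks.* For large $r$, these bounds and $|g_1|\ge1/2$ hold together with probability at least $0.6-2\sqrt\delta$. On that event put $b=g_1^{-1}\sum_kg_k\xi_k$. In the observations where all $J_k$ vanish,
$$b-\xi_1=g_1^{-1}\sum_{k\ge2}g_k\varepsilon_kN_k.$$
Since $\Phi$ is 1-Lipschitz with values in $[0,1]$, it follows that
$$\|\Phi(b)-\rho^1_1\|_n\le2\sqrt\delta+\delta^{1/4}\le3\delta^{1/4}.$$
One of $\hat\rho^1_r$ and $1-\hat\rho^1_r$ is a rank vector of $b$. By Lemma 1 and (S.1), it lies within $9\delta^{1/4}+o_P(1)$ of $\rho^1_1$. Lemmas 1 and 2, with $F=\Phi$, also give $\|\hat\rho^2_1-\rho^2_1\|_n=o_P(1)$. By Lemma 3, on the same event,
$$|\hat c^{12}_{r1}|\ge1/2-K\delta^{1/4}-o_P(1).$$

Finally, $R_{12}=\frac12\phi^1_1\otimes\phi^2_1$ and $|\langle\hat\phi^1_r,\phi^1_1\rangle|\le\|d\|=o_P(1)$. Therefore
$$\|\hat R_{12}-R_{12}\|_{\rm OP}\ge|\langle\hat\phi^1_r,(\hat R_{12}-R_{12})\hat\phi^2_1\rangle|\ge|\hat c^{12}_{r1}|-o_P(1).$$
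Since $K$ is absolute, we can choose $\delta$ with $K\delta^{1/4}<1/4$ and $2\sqrt\delta<0.1$. This proves (4.6). $\square$
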